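\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Hyper-Reduction with Lipschitz Non-Linearities\\ Takes $\Theta(d\log\log d)$ Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyper-reduction approximates the non-linear term $X^Tf(Xw)$ of a $d$-dimensional reduced model from a small, fixed set of entries of $f(Xw)$. Experiments have long suggested that a number of entries proportional to $d$ is enough.

We settle the worst case of this question for Lipschitz non-linearities. For constant additive accuracy on a whole ball of states, $\Theta(d\log\log d)$ entries are necessary and sufficient. For positively homogeneous non-linearities, such as the ReLU, the answer is $\Theta(d)$. The upper bounds hold for every basis and use non-negative weights. They build on an observation of Gajjar, Hegde and Musco: leverage scores of the \emph{linear} map $X$ control any Lipschitz function of $Xw$, up to additive error.
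\end{abstract}

\section{Introduction}
Our subject is the fast evaluation of maps $F(w)=X^Tf(Xw)$, where $X\in\R^{n\times d}$ has orthonormal columns, $n\gg d$, and the non-linearity $f$ acts on each entry. Such a map appears when a discretized semilinear partial differential equation with $n$ unknowns is projected onto a reduced basis $X$:
\begin{equation}\label{eq:rom}
\dot w=Qw+X^Tf(Xw).
\end{equation}
The $d\times d$ matrix $Q$ can be formed once, but the non-linear term still touches all $n$ grid points at every time step. \emph{Hyper-reduction} removes this bottleneck by evaluating $f$ at only $m$ points, chosen offline \cite{BMNP,Ryc,CS}.

How large must $m$ be? An, Kim and James \cite{AKJ} based their $O(d^2)$-time method on the experimental finding that $m$ can be proportional to $d$. Later methods select points by sparse optimization over training states \cite{FCA,HCF,YP}, and are compared on benchmarks \cite{Lar}. To our knowledge, no published analysis decides whether linear scaling holds for an arbitrary basis, with one set of points serving all states.

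\subsection{Our Contributions}
To cover finite elements and gradient-dependent laws, we let each point involve $k$ linear functions of the state and have its own non-linearity. Equation \eqref{eq:rom} is the case $k=1$.

\begin{problem}[Hyper-Reduction]\label{prob}
Let $X_1,\dots,X_n\in\R^{k\times d}$ satisfy $\sum_iX_i^TX_i\preceq I$, and let $f_i:\R^k\to\R^k$ be $L$-Lipschitz with $f_i(0)=0$. Write
\[
F_\lambda(w)=\sum_{i=1}^n\lambda_iX_i^Tf_i(X_iw),\qquad F=F_{(1,\dots,1)}.
\]
Given $R>0$ and $0<\eps\le1/2$, find $\lambda\ge0$ with as few non-zero entries as possible such that $\|F_\lambda(w)-F(w)\|\le\eps LR$ whenever $\|w\|\le R$.
\end{problem}

The condition $f_i(0)=0$ costs nothing, because $F(0)$ can be precomputed.

Our starting point is the work of Gajjar, Hegde and Musco \cite{GHM} on active learning of a single neuron. They observed that $f(Xw)-f(Xw')$ is bounded entrywise by $L|X(w-w')|$. As a result, the importance of a row can be judged from $X$ alone, provided that $w$ stays in a ball and error is measured against the size of the linear part.

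\begin{definition}[Block Leverage Score]
Put $\tau_i=\|X_i\|_F^2$, so that $\sum_i\tau_i\le d$. When $\sum_iX_i^TX_i=I$, this is the sum of the statistical leverage scores of the rows in block $i$.
\end{definition}

We use the scores to decide which points may be deleted. Drawing independent samples cannot give the bounds below: if $X$ is a stack of scaled identity matrices, $\Omega(d\log d)$ draws are needed just to meet every coordinate.

\begin{theorem}[Main Result]\label{thm:main}
Problem \ref{prob} has a solution with
\[
m=O\left(\frac{kd}{\eps^2}\,\log^2\frac1\eps\,\log\frac{\log(3kd)}{\eps}\right)
\]
non-zero weights, which also satisfies $\|\sum_i(\lambda_i-1)X_i^TX_i\|\le\eps$. If $f_i(tz)=tf_i(z)$ for all $i$, $z$ and $t>0$, then $m=O(kd\,\eps^{-2}\log^3(1/\eps))$ suffices, and $\|F_\lambda(w)-F(w)\|\le\eps L\|w\|$ for every $w\in\R^d$.
\end{theorem}

The homogeneous case includes the ReLU, the absolute value, and maxima of linear forms. Its dependence on $d$ is optimal, as $X=I$ shows. In the general case the factor $\log\log d$ is necessary. This remains true if the sampled entries may be combined by an arbitrary matrix, as in interpolation methods.

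\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\eps\le1/26$ and let $d$ be sufficiently large in terms of $\eps$. There are a matrix $X$ with $d$ orthonormal columns and an odd function $f:\R\to\R$ with slopes in $[1/3,1]$ such that the following holds. If a set $T$ of rows and matrices $M,B$ satisfy
\[
\big\|M[f(Xw)]_T+Bw-X^Tf(Xw)\big\|\le\eps\quad\text{for all }\|w\|\le1,
\]
then $|T|=\Omega\big(d\log\log d/(\eps^2\log(1/\eps))\big)$.
\end{theorem}

For $k=1$ and large $d$, the two theorems match up to a power of $\log(1/\eps)$. Theorem \ref{thm:main} bounds the size of the rule. We do not give a polynomial-time algorithm that finds it.

\subsection{Related Work}
Empirical interpolation \cite{BMNP,CS} first approximates the vectors $f(Xw)$ by a subspace. Saibaba \cite{Sai} samples by the leverage scores of that subspace. The resulting bounds need at least as many points as the subspace has dimensions, and this can be $\Omega(d^2)$ at constant accuracy. For example, let the rows of $X$ be $2^{-d/2}x$ for $x\in\{\pm1\}^d$, and let $w$ range over the unit vectors $(e_a+e_b)/\sqrt2$. The degree-two Fourier parts of the vectors $\mathrm{ReLU}(Xw)$ are orthogonal and have squared norm $1/8$. A subspace within distance $1/4$ of all these vectors therefore has dimension at least $\frac12\binom d2$. Problem \ref{prob} instead follows the cubature methods \cite{AKJ,FCA,HCF,YP}, which approximate only the projected term.

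The closest earlier bound comes from active learning. The non-linear embedding of \cite{GHM} uses a number of rows quadratic in $d$. Gajjar, Tai, Xu, Hegde, Li and Musco \cite{GTX} made it nearly linear, and proved a version for pairs of Lipschitz functions. Taking one function of the pair to be linear and polarizing solves Problem \ref{prob}, for $k=1$ and a common $f$, with $O(\eps^{-2}d(\log^2n+\log^3d))$ points. Li and Tai \cite{LT} treat $\ell_p$ regression, also with polylogarithmic factors.

Sparsifiers of size linear in $d$ are known for quadratic forms \cite{BSS} and for $\ell_1$ norms \cite{RR26}. Those for generalized linear models \cite{JLLS} lose polylogarithmic factors.

Several parts of our proof are borrowed. Repeated reweighting follows Talagrand \cite{Tal} and Reis and Rothvoss \cite{RR20}. Finding a partial coloring by maximizing a random linear function is due to Eldan and Singh \cite{ES}. Our encoding combines precision sampling \cite{AKO}, orthogonal matching pursuit \cite{PRK}, and hashing as in CountSketch \cite{CCF}. The new step is Lemma \ref{lem:code}, whose cost per selected row has no $\log n$ term.

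\section{Preliminaries}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants that may change between occurrences. The vector $\sigma$ is uniform on $\{\pm1\}^n$.

\medskip\noindent\textbf{Dominated Functions.} Call $h:\R^k\to\R$ \emph{dominated} if $h(0)=0$ and
\[
|h(z)-h(z')|\le(\|z\|+\|z'\|)\,\|z-z'\|.
\]
This is the form in which we use the observation of \cite{GHM}. It implies $|h(z)|\le\|z\|^2$. The dilation $h^t(z)=t^2h(z/t)$ is again dominated. For $t\le t'\le(1+\gamma)t$,
\begin{equation}\label{eq:dilate}
|h^t(z)-h^{t'}(z)|\le(t'^2-t^2)|h(z/t')|+t^2|h(z/t)-h(z/t')|\le4\gamma\|z\|^2.
\end{equation}

\noindent\textbf{Poisson Processes.} We use two standard facts about a Poisson process $\mathcal P$ \cite{LP}. Integrals are taken against its intensity. First, let $b$ be a square-integrable vector function supported on a set of finite intensity. Then $S=\sum_{p\in\mathcal P}b(p)$ satisfies
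\begin{equation}\label{eq:moments}
\E\|S-\E S\|^2=\int\|b\|^2,\qquad \E\|S-\E S\|^4\le\int\|b\|^4+3\Big(\int\|b\|^2\Big)^2.
\end{equation}
Second, Mecke's formula states that $\E\sum_{p\in\mathcal P}\phi(p,\mathcal P\setminus\{p\})=\int\E\,\phi(p,\mathcal P)$, provided the right side converges absolutely.

\medskip\noindent\textbf{Codes.} A \emph{code} is a countable set of messages with lengths $\ell(\mu)$ such that $\sum_\mu e^{-\ell(\mu)}\le1$. The following weighted union bound is standard; compare \cite{RZ}.

\begin{lemma}\label{lem:union}
Fix a code and a map $g$ from its messages to $\R^n$. For any random message $\mu$, which may depend on $\sigma$,
\[
\E\langle\sigma,g(\mu)\rangle\le\sqrt{2\,\E\|g(\mu)\|^2\;\E\,\ell(\mu)},
\]
provided both expectations on the right are finite.
\end{lemma}
\begin{proof}
For $a>0$, summing over all messages gives $\E\exp\big(a\langle\sigma,g(\mu)\rangle-a^2\|g(\mu)\|^2/2-\ell(\mu)\big)\le1$. Apply Jensen's inequality and optimize over $a$.
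\end{proof}

\section{Main Result}
Algorithm \ref{alg} constructs the weights in Theorem \ref{thm:main}. Each round leaves the points of high leverage alone and deletes a quarter of the others.

\begin{algorithm}[h]
\caption{Leverage Score Based Elimination}\label{alg}
\textbf{input:} An instance of Problem \ref{prob} and a target size $m$.\\
\textbf{output:} Weights $\lambda\ge0$ with at most $m$ non-zero entries.
\begin{algorithmic}[1]
\STATE Set $\lambda=(1,\dots,1)$.
\WHILE{$\lambda$ has $N>m$ non-zero entries}
\STATE Let $\mathcal I=\{i:\lambda_i>0,\ \lambda_i\tau_i\le4d/N\}$.
\STATE Use Claim \ref{claim} to find $s\in[-1,1]^{\mathcal I}$ with at least $|\mathcal I|/4$ entries equal to $-1$.
\STATE Replace $\lambda_i$ by $(1+s_i)\lambda_i$ for $i\in\mathcal I$.
\ENDWHILE
\RETURN $\lambda$
\end{algorithmic}
\end{algorithm}

We analyze one round in the following setting, which is also used in the Appendix. The functions $h_1,\dots,h_n$ are dominated, and $A_1,\dots,A_n\in\R^{k\times D}$ satisfy
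\begin{equation}\label{eq:setting}
\sum_iA_i^TA_i\preceq I,\qquad k\|A_i\|^2\le\delta\le1.
\end{equation}
In Section \ref{sec:proof}, the roles of $n$ and $k$ will be played by $|\mathcal I|$ and $3k$.

A \emph{mixture} is a finite family of triples $(\nu_a,\xi_a,w_a)$ with $\nu_a>0$, $\xi_a=\pm1$ and $\|w_a\|\le1$. To it we attach
\[
W=\sum_a\nu_a,\qquad y_i=\sum_a\nu_a\xi_a\,h_i(A_iw_a),\qquad q_i=\sum_a\nu_a\|A_iw_a\|^2.
\]
Note that $\sum_iq_i\le W$. A round can be carried out whenever mixtures of small mass correlate poorly with random signs.

\begin{claim}\label{claim}
Suppose $\Gamma>0$ satisfies
\begin{equation}\label{eq:offset}
\E\sup_{\text{mixtures}}\Big[\sum_i\min(1,\sigma_iy_i)-\Gamma W\Big]\le\Gamma n.
\end{equation}
Then some $s\in[-1,1]^n$ has at least $n/4$ entries equal to $-1$ and satisfies $|\sum_is_ih_i(A_iw)|\le5\Gamma$ for all $\|w\|\le1$.
\end{claim}
\begin{proof}
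Let $\mathcal K=\{s:|\sum_is_ih_i(A_iw)|\le\Gamma\text{ for all }\|w\|\le1\}$. It contains $[-\Gamma,\Gamma]^n$, because $\sum_i|h_i(A_iw)|\le1$. By the bipolar theorem, its support function at $y$ is $\Gamma$ times the least mass $W$ of a mixture representing $y$, and is infinite if there is none. For two closed convex neighborhoods of $0$, the support function of the intersection is the infimal convolution of their support functions. Hence
\[
\min_{s\in\mathcal K\cap[-1,1]^n}\sum_i(1-\sigma_is_i)=\sup_{\text{mixtures}}\Big[\sum_i\big(1-|\sigma_i-y_i|\big)-\Gamma W\Big].
\]
Since $1-|\sigma_i-y_i|\le\min(1,\sigma_iy_i)$, the left side is at most $\Gamma n$ for some $\sigma$. Negating $\sigma$ and its minimizer $s$ if needed, we may assume that at least $n/2$ signs are $-1$. At most $n/4$ indices have $1-\sigma_is_i>4\Gamma$, so at least $n/4$ have $s_i\le-1+4\Gamma$. Setting these entries to $-1$ changes $\sum_is_ih_i(A_iw)$ by at most $4\Gamma$.
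\end{proof}

\subsection{Concentration Bounds}
To prove \eqref{eq:offset}, we give each mixture a short description. The \emph{cloud} of a mixture is the Poisson process of pairs $p=(a,t)$, $t>0$, with intensity $\nu_a\cdot2t^{-3}\,dt$. Write $t_p=t$, $\xi_p=\xi_a$ and $v_p=tw_a$. The number of points with $\|A_iv_p\|>u$ is Poisson with mean $q_i/u^2$. We will estimate $y_i$ from the two largest vectors $A_iv_p$.

A \emph{labeling} is a measurable assignment of one of $K$ labels to each pair $(a,t)$. Call a finite list of labeled vectors \emph{$\rho$-accurate at $i$} if there are vectors $\hat z_p$ with $\|\hat z_p-A_iv_p\|\le6\rho$ for every point $p$, such that the list consists of the non-zero $\hat z_p$, each carrying the label of $p$.

The first lemma concerns only the linear maps $A_i$. The cloud has up to $W/\rho^2$ large values on average, but small leverage lets us pay for only a $\delta$ fraction of them.

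\begin{lemma}\label{lem:code}
Fix $\rho>0$, $0<\eta\le1/5$ and $K$. There are a code and a decoder, which maps each message to $n$ lists, with the following property. For every mixture and labeling, the cloud has a randomized encoding $\mu$ such that
\[
\E\,\ell(\mu)\le C\big(\delta\log(K/\eta)+\eta\big)\frac W{\rho^2}+2\eta n,
\]
and the expected number of $i$ whose list is not $\rho$-accurate at $i$ is at most $C\eta W/\rho^2$.
\end{lemma}

The non-linearity is applied after decoding. For this the decoder must know which dilation of $h_i$ to use, and the label supplies that information. There are about $\log n$ relevant scales, so a label costs about $\log\log n$ bits. In the homogeneous case all dilations coincide.

\begin{lemma}\label{lem:offset}
Let $\Lambda=\log(e\log(en)/\delta)$ in general, and $\Lambda=\log(e/\delta)$ if $h_i^t=h_i$ for all $i,t$. If $\sqrt{\delta\Lambda}\le\gamma\le1/2$, then \eqref{eq:offset} holds with $\Gamma=C\gamma\log(1/\gamma)$.
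\end{lemma}

Both lemmas are proved in the Appendix.

\subsection{Proof of Main Result}\label{sec:proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing $f_i(z)$ by $f_i(2Rz)/(2LR)$, we may assume $L=1$ and $R=1/2$. On $\R^{3k}$ define
\[
g_i(z_1,z_2,z_3)=\langle z_2,f_i(z_1)\rangle+\|z_3\|^2.
\]
Its local Lipschitz constant at $z$ is at most $2\|z\|$, so it is dominated. If $f_i$ is positively homogeneous, then $g_i^t=g_i$. For $u=(u_1,u_2,u_3)\in\R^{3d}$, let
\[
\Phi_\lambda(u)=\sum_i\lambda_i\,g_i(X_iu_1,X_iu_2,X_iu_3)=\langle u_2,F_\lambda(u_1)\rangle+\sum_i\lambda_i\|X_iu_3\|^2.
\]
We show that Algorithm \ref{alg} maintains
\begin{equation}\label{eq:invariant}
|\Phi_\lambda(u)-\Phi_{(1,\dots,1)}(u)|\le\eps/4\quad\text{for all }\|u\|\le1.
\end{equation}
Taking $u_3=0$ and $\|u_2\|=1/2$ then solves Problem \ref{prob}. Taking $u_1=u_2=0$ gives the bound on $\sum_i(\lambda_i-1)X_i^TX_i$. In the homogeneous case, scaling extends the error bound to all $w$.

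Suppose \eqref{eq:invariant} holds at the start of a round with $N$ non-zero weights. Then $\sum_i\lambda_iX_i^TX_i\preceq2I$, so $\sum_i\lambda_i\tau_i\le2d$ and $|\mathcal I|\ge N/2$. For $i\in\mathcal I$, put
\[
t_i=\sqrt{\lambda_i/2},\qquad A_i=t_i\diag(X_i,X_i,X_i),\qquad h_i=g_i^{t_i}.
\]
These satisfy \eqref{eq:setting} with $\delta_N=6kd/N$. Let $\Lambda_N$ be the value of $\Lambda$ for $n=N$ and $\delta=\delta_N$. Take any $\gamma\in[\sqrt{\delta_N\Lambda_N},1/2]$. By Claim \ref{claim} and Lemma \ref{lem:offset}, the round leaves at most $7N/8$ non-zero weights. It changes $\Phi_\lambda(u)$ by
\[
2\Big|\sum_{i\in\mathcal I}s_ih_i(A_iu)\Big|\le C\gamma\log(1/\gamma).
\]

It remains to add up the errors. Let $\Lambda^*=\log(\log(3kd)/\eps)$ in general and $\Lambda^*=\log(1/\eps)$ in the homogeneous case. Set $m=\lceil C_0kd\,\eps^{-2}\log^2(1/\eps)\Lambda^*\rceil$. Then $\Lambda_m\le C(\Lambda^*+\log C_0)$, so
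\[
\gamma_0:=2\sqrt{\delta_m\Lambda_m}\le c\,\eps/\log(1/\eps),
\]
where $c\to0$ as $C_0\to\infty$. For $N=xm$ with $x\ge1$, we have $\Lambda_N\le\Lambda_m+2\log x\le4\sqrt x\,\Lambda_m$. We may therefore take $\gamma=\gamma_0x^{-1/4}$ in that round. The values of $x$ in successive rounds differ by a factor of at least $8/7$. So the accumulated error never exceeds $C\gamma_0\log(1/\gamma_0)$, which is below $\eps/4$ for large $C_0$. This proves \eqref{eq:invariant} by induction.
\end{proof}

\section{Applications}
\textbf{Common Non-Homogeneous Laws.} Let $k=1$, and let $f$ be $L$-Lipschitz with $|f(z)-zf'(z)|\le b$ almost everywhere, for some $b>0$. Examples are $\tanh$, the softplus, and a polynomial continued linearly outside an interval. The function $\tilde f(z,t)=|t|f(z/|t|)$ has partial derivatives bounded by $L$ and $b$. It extends continuously to $t=0$ and is positively homogeneous. Apply Theorem \ref{thm:main} to the blocks $\diag(X_i,n^{-1/2})$ and the map $(z,t)\mapsto(\tilde f(z,Lt/b),0)$, at the state $(w,b\sqrt n/L)$. We obtain $O(d\eps^{-2}\log^3(1/\eps))$ points with
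\[
\|F_\lambda(w)-F(w)\|\le\sqrt2\,\eps\,\big(L\|w\|+b\sqrt n\big)\quad\text{for all }w.
\]
States whose grid values have order one have $\|w\|\asymp\sqrt n$. For these laws and states, linear scaling holds.

\medskip\noindent\textbf{Trajectories.} Suppose $Q+Q^T\preceq0$ in \eqref{eq:rom}. Let $\hat w$ solve the same initial value problem with $F_\lambda$ in place of $F$. The matrix bound in Theorem \ref{thm:main} makes $F_\lambda$ a $2L$-Lipschitz map. As long as $w$ stays in the ball of radius $R$, Gr\"onwall's inequality gives
\[
\|\hat w(t)-w(t)\|\le\eps R\,(e^{2Lt}-1)/2.
\]
The same weights work for every such $Q$ and every initial state.

\medskip\noindent\textbf{Pruning a Hidden Layer.} Let $U,X\in\R^{n\times d}$ have spectral norm at most one and rows $U_i,X_i$. Use the blocks $\diag(X_i,U_i)$ and the map $(z,z')\mapsto(0,f(z))$. Theorem \ref{thm:main} then reduces the network $w\mapsto U^Tf(Xw)$ to $m$ of its neurons, with a guarantee for all inputs in the ball. For the ReLU at fixed accuracy, $O(d)$ neurons suffice.

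\section{Discussion and Future Work}
The factor $\log\log d$ entered our proof as the cost of naming a scale. The following instance shows that this cost is real. A Lipschitz function can behave independently at different scales, and a unit vector can put its mass at any of about $\log d$ scales.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $H$ be the largest power of two with $H\le(26\eps)^{-2}$, and put
\[
g=\Big\lfloor\frac{\log\log_4(d/2)}{2\log(2H)}\Big\rfloor\ge1,\qquad N=gH,\qquad P=(2H)^g.
\]
Then $NP\le(2H)^{2g}$, so $4^{NP}\le d/2$. Let $\phi^1,\dots,\phi^P\in\{\pm1\}^N$ be all concatenations of $g$ signed rows of an $H\times H$ Hadamard matrix. Any $v\in\R^H$ has inner product at least $\|v\|\ge\|v\|_1/\sqrt H$ with some signed row. The family is closed under negation, so for all $b\in\R$ and $u\in\R^N$,
\begin{equation}\label{eq:had}
\max_p|b+\langle u,\phi^p\rangle|\ge\|u\|_1/\sqrt H.
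\end{equation}

For $l\in\mathbb Z$, let $z_l=2^{-l}/\sqrt N$. Put $\phi(Np+i)=\phi^p_i$ for $p\in[P]$ and $i\in[N]$, and $\phi(l)=1$ for all other $l$. Define $f(z_l)=z_l(6+\phi(l))/9$, interpolate linearly, and extend $f$ to an odd function. Its slopes are $(6+2\phi(l-1)-\phi(l))/9\in[1/3,1]$. For each $j\in[d]$ and $i\in[N]$, give $X$ exactly $4^i$ rows equal to $z_ie_j^T$. The columns of $X$ are orthonormal.

Suppose $|T|\le Nd/4$, and let $\mathcal E(w)=M[f(Xw)]_T+Bw-X^Tf(Xw)$. For at least $d/2$ coordinates $j$, the set $T$ contains at most $N/2$ rows supported on $j$. For such a $j$,
\[
\mathcal E(2^{-Np}e_j)_j=2^{-Np}\big(b+\langle u,\phi^p\rangle\big)/9\qquad(p\in[P]),
\]
where $b$ and $u$ do not depend on $p$. Moreover $u_i=-1/N$ whenever $T$ contains no copy of $z_ie_j^T$, so $\|u\|_1\ge1/2$. By \eqref{eq:had}, some $a_j\in[2^{-NP},1/2]$ has $\|\mathcal E(a_je_j)\|\ge a_j/(18\sqrt H)$.

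Since $4^{NP}\le d/2$, there is a set $J$ of these coordinates with $1/2\le\sum_{j\in J}a_j^2\le1$. The map $\mathcal E$ is a sum of odd functions of single coordinates. So for independent random signs $\sigma_j$,
\[
\E\Big\|\mathcal E\Big(\sum_{j\in J}\sigma_ja_je_j\Big)\Big\|^2=\sum_{j\in J}\|\mathcal E(a_je_j)\|^2\ge\frac1{648H}>\eps^2.
\]
This contradicts the assumed accuracy. Hence $|T|>gHd/4$, as claimed.
\end{proof}

Three questions remain. The first is computational: the convex program in Claim \ref{claim} has a constraint for every state, and we do not know how to solve it efficiently. The second is whether the powers of $\log(1/\eps)$ between our bounds can be removed. Finally, our hard non-linearity changes its behavior at many scales. We do not know whether a fixed law such as $\tanh$ admits $O(d)$ points at every radius $R$.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:code}]
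\textbf{Step 1: sparse approximation.} Given $v\in\R^D$, start from $\Pi_0=0$. At step $l\ge1$, let $x_l=\max_i\|A_i(v-\Pi_{l-1}v)\|$, and stop if $x_l=0$. Otherwise, call the smallest maximizing index the $l$-th \emph{pivot}. Let $\Pi_l$ be the orthogonal projection onto the span of the rows of the matrices $A_i$ at the first $l$ pivots.

Put $\Delta_l=\|(\Pi_l-\Pi_{l-1})v\|^2$, so that $\sum_l\Delta_l\le\|v\|^2$. The $l$-th pivot $i$ has $A_i(v-\Pi_lv)=0$. Hence $x_l^2\le\delta\Delta_l/k$ by \eqref{eq:setting}.

For $u>0$, let $J_u(v)$ be the number of steps completed before the first $l$ with $x_l\le u$. Set $P_u(v)=\Pi_{J_u(v)}v$. Then
\begin{equation}\label{eq:sup}
\|A_i(v-P_u(v))\|\le u\quad\text{for all }i.
\end{equation}
The vectors $v$ and $tv$ have the same pivots. Step $l$ is counted in $J_u(tv)$ exactly when $t\bar x_l>u$, where $\bar x_l=\min_{l'\le l}x_{l'}$. Under $2t^{-3}dt$, this range of $t$ has measure $\bar x_l^2/u^2$. For $u<u'$, the integral of $t^2\Delta_l$ over $u<t\bar x_l\le u'$ is $2\Delta_l\log(u'/u)$. Summing over $l$ and over the mixture gives
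\begin{equation}\label{eq:mp}
\E\sum_pkJ_u(v_p)\le\frac{\delta W}{u^2},\qquad
\E\sum_p\|P_u(v_p)-P_{u'}(v_p)\|^2\le2W\log\frac{u'}u.
\end{equation}

\textbf{Step 2: the message.} For each depth $r\ge0$, define
\[
v_p^r=P_{2^r\rho}(v_p),\quad b_p^r=v_p^r-v_p^{r+1},\quad \eta_r=100^{-r}\eta,\quad \kappa_r=\eta_r\rho,\quad \theta_r=5^{-r}\rho.
\]
Note that $\kappa_r\le\theta_{r+1}$. By \eqref{eq:mp}, almost surely only finitely many pairs $(p,r)$ have $J_{2^r\rho}(v_p)>0$.

Let $B_r$ be the least power of two with $B_r\ge\eta_r^{-8}$. Give each point an independent uniform hash in $[0,1)$. A \emph{bucket} of depth $r$ is a label together with a dyadic interval of length $1/B_r$. It contains the points with that label whose hash lies in that interval. Each bucket is partitioned by its \emph{children} at depth $r+1$.

For a bucket $\beta$ of depth $r$, let $Y_\beta=\sum_{p\in\beta}b_p^r$. Let $Z_\beta$ be $Y_\beta$ minus the average of $Y_{\beta'}$ over the $B_r$ buckets with the same label and depth. This centering is an orthogonal projection that annihilates $(\E Y_\beta)_\beta$. So \eqref{eq:moments} and \eqref{eq:mp} give $\E\sum_\beta\|Z_\beta\|^2\le2W$ at each depth.

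Let $T_r$ be the set of pairs $(i,\beta)$ such that $\beta$ has depth $r$ and $i$ is among the first $J_{2^r\rho}(v_p)$ pivots of some $p\in\beta$. By \eqref{eq:mp},
\[
\E\,k|T_r|\le4^{-r}\delta W/\rho^2.
\]
Each $Y_\beta$ lies in the span of the rows of the $A_i$ with $(i,\beta)\in T_r$. The tuple $(Z_\beta)_\beta$ therefore lies in a subspace of dimension at most $k|T_r|$ that is determined by $T_r$. Fix an orthonormal basis of this subspace as a function of $T_r$. Round the coordinates of the tuple toward zero, to values $\kappa_rm_{r,j}$ with $m_{r,j}\in\mathbb Z$. Call the rounded tuple $(\hat Z_\beta)_\beta$.

The message consists of all the sets $T_r$ and integers $m_{r,j}$. Its length is
\[
\ell=\sum_{r\ge0}\Big(\eta_rn+|T_r|\log\frac{KB_r}{\eta_r}+\sum_j\log(4+4m_{r,j}^2)\Big).
\]
This defines a code, because $\sum_{m\in\mathbb Z}(4+4m^2)^{-1}<1$ and
\[
\sum_T\Big(\frac{\eta_r}{KB_r}\Big)^{|T|}=\Big(1+\frac{\eta_r}{KB_r}\Big)^{nKB_r}\le e^{\eta_rn}.
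\]
Now use $\log(4+4m^2)\le\log(4\eta_r^{-3})+\eta_r^3m^2$ and $\E\sum_jm_{r,j}^2\le2W/\kappa_r^2$. The expected contribution of depth $r$ is at most
\[
\eta_rn+C\,4^{-r}\big(\log(K/\eta)+r\big)\frac{\delta W}{\rho^2}+\frac{2\eta_rW}{\rho^2}.
\]
Summing over $r$ proves the length bound.

\medskip\textbf{Step 3: most indices are good.} Fix $i$ and $r$. Call $p$ \emph{active} if $\|A_iv_p^r\|$ or $\|A_iv_p^{r+1}\|$ exceeds $\kappa_r$. Let $\alpha_i$ be the expected number of active points, and let $V_i=\E\sum_p\|A_ib_p^r\|^2$. By \eqref{eq:setting} and \eqref{eq:mp}, $\sum_iV_i\le2W$.

Suppose $\|A_iP_u(v)\|>\kappa_r$. By \eqref{eq:sup}, either $\|A_iv\|$ or $\|A_i(P_u(v)-P_{\kappa_r/3}(v))\|$ exceeds $\kappa_r/3$. The expected number of points of the first kind is $9q_i/\kappa_r^2$. Those of the second kind are bounded by Markov's inequality and \eqref{eq:mp}. Taking $u=2^r\rho$ and $u=2^{r+1}\rho$, we get
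\[
\sum_i\alpha_i\le\frac{CW}{\kappa_r^2}\log\frac{6\cdot2^r}{\eta_r}\le\frac{CW}{\eta_r^3\rho^2}.
\]

Write $A_iY_\beta=S_\beta+N_\beta$, where $S_\beta$ comes from the active points and $N_\beta$ from the others. Call $i$ \emph{good at depth $r$} if:
\begin{itemize}
\item[(a)] no bucket contains two active points;
\item[(b)] $\|N_\beta-\E N_\beta\|\le\theta_r/4$ for every $\beta$;
\item[(c)] $B_r^{-1}\sum_{p\text{ active}}\|A_ib_p^r\|\le\theta_r/4$;
\item[(d)] $\|A_i(\hat Z_\beta-Z_\beta)\|\le\theta_r/4$ for every $\beta$.
\end{itemize}
The mean $\E N_\beta$ is the same for all buckets with a given label. So (b)--(d) imply
\begin{equation}\label{eq:signal}
\|A_i\hat Z_\beta-S_\beta\|\le\theta_r\quad\text{for every }\beta.
\end{equation}

We bound the failure probabilities, using $\min(1,x^2)\le x$. Counting pairs shows that (a) fails with probability at most $\min(1,\alpha_i^2/B_r)\le\alpha_i/\sqrt{B_r}$.

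Inactive points have $\|A_ib_p^r\|\le2\kappa_r$. So \eqref{eq:moments} gives $\sum_\beta\E\|N_\beta-\E N_\beta\|^4\le4\kappa_r^2V_i+3V_i^2/B_r$. Hence (b) fails with probability at most
\[
CV_i\Big(\frac{\kappa_r^2}{\theta_r^4}+\frac1{\theta_r^2\sqrt{B_r}}\Big)\le\frac{C\eta\,16^{-r}V_i}{\rho^2}.
\]

By the Cauchy--Schwarz and Markov inequalities, (c) fails with probability at most $4\sqrt{\alpha_iV_i}/(B_r\theta_r)\le2(\alpha_i+V_i/\theta_r^2)/B_r$.

Finally, $\sum_i\sum_\beta\|A_i(\hat Z_\beta-Z_\beta)\|^2\le k|T_r|\kappa_r^2$. So (d) fails for at most $16k|T_r|\kappa_r^2/\theta_r^2$ indices.

Altogether, the expected number of indices that are not good at depth $r$ is at most $C\eta\,16^{-r}W/\rho^2$. Summing over $r$, all but an expected $C\eta W/\rho^2$ indices are good at every depth.

\medskip\textbf{Step 4: decoding.} Fix $i$. Set $c_\beta=0$ at all depths beyond the last non-empty $T_r$. Then work back to depth $0$. For a bucket $\beta$ of depth $r$, form
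\[
c'_\beta=A_i\hat Z_\beta+\sum_{\beta'\text{ child of }\beta}c_{\beta'}.
\]
Put $c_\beta=c'_\beta$ if $\|c'_\beta\|>3\theta_r$, and $c_\beta=0$ otherwise. The list for $i$ consists of the non-zero $c_\beta$ at depth $0$, with their labels.

Suppose $i$ is good at every depth. We claim that for each bucket $\beta$ of depth $r$:
\begin{itemize}
\item if no $p\in\beta$ has $\|A_iv_p^r\|>\theta_r$, then $c_\beta=0$;
\item otherwise there is exactly one such $p$, and $\|c_\beta-A_iv_p^r\|\le5\theta_r$.
\end{itemize}
This is trivial at the depths where $c_\beta$ was initialized, since there all $v_p^r$ vanish. Assume it at depth $r+1$.

If $\beta$ has no active point, its children have value zero, because $\kappa_r\le\theta_{r+1}$. Then $\|c'_\beta\|\le\theta_r$ by \eqref{eq:signal}, and $c_\beta=0$.

Otherwise $\beta$ has exactly one active point $p$. The children not containing $p$ have value zero. The remaining child is within $5\theta_{r+1}=\theta_r$ of $A_iv_p^{r+1}$. Since $S_\beta=A_ib_p^r$, \eqref{eq:signal} gives $\|c'_\beta-A_iv_p^r\|\le2\theta_r$. If $\|A_iv_p^r\|\le\theta_r$, the threshold sets $c_\beta=0$. In any case it adds at most $3\theta_r$ to the error. This proves the claim.

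At depth $0$, set $\hat z_p=c_\beta$ when $p\in\beta$ has $\|A_iv_p^0\|>\rho$, and $\hat z_p=0$ otherwise. The claim and \eqref{eq:sup} give $\|\hat z_p-A_iv_p\|\le6\rho$ for every $p$. So the list is $\rho$-accurate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:offset}]
For each $\sigma$, choose a mixture within $\gamma n$ of the supremum in \eqref{eq:offset}, and draw its cloud. In Steps 1--3, expectations are conditional on $\sigma$.

\medskip\textbf{Step 1: an estimator for $y_i$.} Fix a Lipschitz function $\chi\ge0$ supported on $[2,4]$ with $2\int\chi(u)\,du/u=1$. Let $\omega(u)=\min(1,\max(0,2-\sqrt\gamma\,u))$, and define
\[
G_i^t(z,u)=h_i^t(z)\,\chi(\|z\|/u)\,\omega(u)\quad(u>0),\qquad G_i^t(z,0)=0.
\]
On its support, $\|z\|\le4u$ and $u\le2/\sqrt\gamma$. Since $h_i^t$ is dominated, the product rule bounds the local Lipschitz constant of $G_i^t$ by $Cu$. Thus, for $u,u'>0$,
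\begin{equation}\label{eq:G}
\begin{aligned}
|G_i^t(z,u)|&\le C\min(u^2,1/\gamma),\\
|G_i^t(z,u)-G_i^t(z',u')|&\le C\max(u,u')\big(\|z-z'\|+|u-u'|\big).
\end{aligned}
\end{equation}

Let $M_i\ge M_i'$ be the two largest values of $\|A_iv_p\|$. With $p$ the point attaining $M_i$, put
\[
\tilde y_i=\xi_p\,G_i^{t_p}(A_iv_p,M_i').
\]
If $q_i=0$, then $y_i$, $M_i$ and $\tilde y_i$ are all zero. Otherwise, $q_i/M_i'^2$ is the second arrival time of a unit-rate Poisson process, so $\E M_i'^2=q_i$.

Because $\chi$ vanishes below $2$, we can also write
\[
\tilde y_i=\sum_p\xi_p\,G_i^{t_p}\Big(A_iv_p,\ \max_{p'\ne p}\|A_iv_{p'}\|\Big).
\]
Apply Mecke's formula, together with $h_i^t(tz)=t^2h_i(z)$:
\[
\E\tilde y_i=\sum_a\nu_a\xi_a\,h_i(A_iw_a)\ \E\Big[\omega(M_i)\int_0^\infty\chi\Big(\frac{t\|A_iw_a\|}{M_i}\Big)\frac{2\,dt}t\Big]=\pi_iy_i,
\]
where $\pi_i=\E\,\omega(M_i)\in[0,1]$. We have $1-\pi_i\le\Pr[M_i>\gamma^{-1/2}]\le\gamma q_i$. A minimum is at most any convex combination, so $\min(1,\sigma_iy_i)\le\pi_i\sigma_iy_i+1-\pi_i$. Therefore
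\begin{equation}\label{eq:linear}
\sum_i\min(1,\sigma_iy_i)\le\E\langle\sigma,\tilde y\rangle+\gamma W.
\end{equation}

\textbf{Step 2: rounding the scales.} Let $\hat t$ be the least number $\gamma(1+\gamma)^j$, with $j\ge0$ an integer, that is at least $\min(t,n/\gamma)$. In the homogeneous case, let $\hat t=1$. Label each point by $(\xi_p,\hat t_p)$. The number of labels is $K\le C\log(en)/\delta$ in general, and $K=2$ in the homogeneous case.

Define $y_i'$ like $\tilde y_i$, but with $G_i^{\hat t_p}$ in place of $G_i^{t_p}$. In the homogeneous case nothing changes. In general, consider the top point $p$.
\begin{itemize}
\item If $\gamma\le t_p\le n/\gamma$, then $|y_i'-\tilde y_i|\le C\gamma M_i'^2$ by \eqref{eq:dilate}.
\item If $t_p<\gamma$, then $M_i<\gamma$, and the difference is at most $C\gamma^2$.
\item A point with $t_p>n/\gamma$ exists with probability at most $W\gamma^2/n^2$, and the difference is always at most $C/\gamma$.
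\end{itemize}
It follows that
\begin{equation}\label{eq:round}
\E\|y'-\tilde y\|_1\le C\gamma(W+n).
\end{equation}

\textbf{Step 3: decoding the estimator.} For $\gamma\le\rho\le2/\sqrt\gamma$, apply Lemma \ref{lem:code} with $\eta=\delta^3\le\gamma^6$. Since $\log(K/\eta)\le C\Lambda$, the message $\mu_\rho$ satisfies
\begin{equation}\label{eq:length}
\E\,\ell(\mu_\rho)\le C\gamma^2(W+n)/\rho^2.
\end{equation}
Let $\hat M_i'$ be the second largest norm in the decoded list for $i$, counting missing entries as zero. If $\hat M_i'\le12\rho$, set $\hat y_i^\rho=0$. Otherwise, let $\hat z$ be the largest entry, with ties broken by a fixed rule, and let $(\xi,\hat t)$ be its label. Set $\hat y_i^\rho=\xi\,G_i^{\hat t}(\hat z,\hat M_i')$. The vector $\hat y^\rho$ is a fixed function of the message.

If the list is accurate, then $|\hat M_i'-M_i'|\le6\rho$. We claim that in this case $|\hat y_i^\rho-y_i'|\le C\rho M_i'$.

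First suppose $M_i'\le30\rho$. A non-zero $\hat y_i^\rho$ requires $\hat M_i'>12\rho$, and hence $\hat M_i'\le2M_i'$. So both values have size at most $CM_i'^2\le C\rho M_i'$.

Now suppose $M_i'>30\rho$, so that $\hat M_i'>24\rho$. If either value is non-zero, the corresponding largest norm is at least twice the second largest. Their gap exceeds $12\rho$, so the same point is largest in the cloud and in the list. The claim then follows from \eqref{eq:G}.

At an inaccurate index, the error is at most $C/\gamma$. Since $\eta\le\gamma^6$ and $\rho\ge\gamma$,
\begin{equation}\label{eq:dist}
\E\|\hat y^\rho-y'\|^2\le C\rho^2W+\frac{C\eta W}{\gamma^2\rho^2}\le C\rho^2W.
\end{equation}

\textbf{Step 4: chaining.} Now average over $\sigma$ as well. The bounds above hold with $\E W$ in place of $W$. Let $\rho_j=2^j\gamma$, and let $J\le C\log(1/\gamma)$ be the first index with $\rho_J\ge\gamma^{-1/2}$. Then $\hat y^{\rho_J}=0$, because $\omega$ vanishes above $12\rho_J$.

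The codes and decoders do not depend on $\sigma$. We may therefore apply Lemma \ref{lem:union} to the pair of messages $(\mu_{\rho_j},\mu_{\rho_{j+1}})$, with lengths added. By \eqref{eq:length} and \eqref{eq:dist}, for $0\le j<J$,
\[
\E\langle\sigma,\hat y^{\rho_j}-\hat y^{\rho_{j+1}}\rangle\le C\gamma(\E W+n).
\]
Also, $\E\|y'-\hat y^{\rho_0}\|_1\le C\gamma\sqrt{n\,\E W}$ by \eqref{eq:dist}. Adding these estimates and \eqref{eq:round}, we obtain
\[
\E\langle\sigma,\tilde y\rangle\le C\gamma\log(1/\gamma)\,(\E W+n).
\]
By \eqref{eq:linear} and the choice of mixtures, the left side of \eqref{eq:offset} is at most $C_1\gamma\log(1/\gamma)(\E W+n)-\Gamma\,\E W$. Here $C_1$ is an absolute constant that does not depend on $\Gamma$. Taking $\Gamma=C_1\gamma\log(1/\gamma)$ completes the proof.
\end{proof}

\end{document}
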